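\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\topr}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{D_{KL}}
\setlist[itemize]{leftmargin=*,itemsep=0.55em,topsep=0.5em}

\title{Adaptive Gaussian Bandit Designs:\\An Elementary Proof of Coupling and Spectral Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

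\begin{document}
\maketitle

\begin{abstract}
A learner that keeps one of $K$ Gaussian vectors in each round collects a design with dependent, non-Gaussian columns. Manikantan and Bhattacharjee showed that this design can be coupled closely to an independent Gaussian one. They deduced the Marchenko--Pastur law, uniformly over policies, when $\log K$ is small compared with the dimension. Their proof applies Talagrand's transportation inequality in every round and joins measurably chosen optimal couplings on an enlarged probability space. We prove both theorems, with the same constants, without invoking these tools. The comparison design is a quantile transform of the selected one, and its cost is bounded by a union bound over action sequences, Fubini's theorem, and $\log r\leq r-1$. Causality is not used, so the theorems hold even when the selector sees all pools in advance. For causal policies, a second short argument proves the limit law without the coupling theorem. The only random matrix result we quote is the Marchenko--Pastur theorem for independent Gaussian entries.
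\end{abstract}

\section{Introduction}\label{sec:intro}
In a Gaussian linear bandit, each round offers $K$ random vectors in $\R^d$, and the learner keeps one of them in the light of everything observed so far. \citet{MB2026} proved that this freedom has little effect on the bulk spectrum of the collected design. After $n$ rounds, the design is within expected squared distance $2n\log K/d$ of a Gaussian matrix whose expected squared norm is $n$. When $n$ is proportional to $d$ and $\log K=o(d)$, the two Gram matrices therefore have the same limiting spectral distribution.

Their argument follows the experiment through time. In each round it obtains an optimal coupling for the conditional law of the chosen vector, bounds its cost by Talagrand's inequality, and attaches a new Gaussian vector to the probability space. The couplings must be chosen measurably in the past, and the enlarged past must remain independent of future candidates.

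This paper starts instead from the finished design. Whatever the learner does, the first $t$ columns form one of $K^t$ matrices, one for each deterministic sequence of actions, and each of those matrices is exactly Gaussian. The density of the design is thus at most $K^t$ times the Gaussian density. After this observation, the policy, the feedback and the filtration play no further part.

We then read the design one scalar entry at a time and replace each entry by the normal variable with the same conditional quantile. Half the squared displacement of an entry is at most a log-likelihood ratio plus a term of nonpositive mean. The log-likelihood ratios telescope to at most $t\log K$, which gives the coupling bound for every $t$ at once.

\section{Existing work}\label{sec:related}
The two main theorems are known for causal policies, and the devices used to reprove them are classical.

\paragraph{Adaptive Gaussian designs.}
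For causal policies, Theorems~\ref{thm:coupling} and~\ref{thm:bulk} below are Theorems 5.1 and 5.2 of \citet{MB2026}. The observation that one selected vector has law at most $K$ times a Gaussian law is theirs, and our passage from the Frobenius bound to Gram matrices follows theirs. \citet{SZB2026} reproduce the round-by-round proof in a study of Bayes regret. One version of that paper also reports a direct proof of its posterior learning limit. By its authors' account, that proof has a weaker dependence on $K$ and does not describe the full spectrum. We have not compared its details with Proposition~\ref{prop:replace}, with which it may overlap.

\paragraph{Quantile couplings and Gaussian transportation.}
The conditional quantile transform is due to \citet{Rosenblatt1952} and \citet{Knothe1957}, and coordinatewise coupling as a route to transportation inequalities goes back to \citet{Marton1986}. \citet{Talagrand1996} proves his inequality by differentiating a monotone map on the line, integrating by parts, applying $\log r\leq r-1$, and inducting on the dimension. \citet{BKM2005} develop the corresponding theory for triangular maps. Our cost estimate is a rearrangement of Talagrand's computation, and we claim no new transportation inequality. We run the map towards the Gaussian law and use the Fubini argument behind the covariance identity of \citet{Hoeffding1940}. No regularity of the map is then needed, and the density bound can be inserted pointwise, without introducing entropy.

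\paragraph{Union bounds and replacement for random matrices.}
The limit law for independent entries is that of \citet{MP1967}; see \citet[Chapter 3]{BS2010}. A union bound over all choices of columns is familiar from restricted isometry estimates \citep{CT2005}. The eigenvalue perturbation bound we need is standard \citep{Bhatia1997}, and its short proof is included. Our second proof uses Lindeberg replacement, which \citet{Chatterjee2006} applied to Stieltjes transforms. The closest form is that of \citet{Yaskov2014}, who exchanges whole columns using the Sherman--Morrison formula and concentration of quadratic forms, for independent and $m$-dependent columns.

\section{Our contributions}\label{sec:contributions}
The contribution is a simpler route to the known theorems, which also removes one of their hypotheses.
\begin{itemize}
\item \textbf{A self-contained proof of the coupling theorem.}
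Theorem~\ref{thm:coupling} has the original constants, for every dimension, pool size and prefix. Its proof quotes no transportation or concentration inequality. It needs no optimal coupling, no measurable selection and no extension of the probability space. Theorem~\ref{thm:bulk} follows in a few lines.
\item \textbf{Selection with knowledge of the future.}
Both theorems hold for arbitrary random indices, including indices chosen after all pools have been revealed. Conditioning round by round does not cover this case, because the current pool need not be independent of earlier actions.
\item \textbf{A separation of the limit law from transportation.}
For causal policies, Proposition~\ref{prop:replace} yields the limit law by comparison with the learner who always takes the first arm. The only Gaussian computation in that comparison is a chi-square moment generating function. In contrast, Corollary~\ref{cor:talagrand} shows that the coupling bound implies Talagrand's inequality, so any proof of that bound must quote or prove something as strong.
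\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:setup} sets the notation, and Section~\ref{sec:main} states the two theorems. Section~\ref{sec:role} gives the two complements, and Section~\ref{sec:discussion} comments on scope. Appendix~\ref{app:main} contains the complete proof of both theorems. It does not depend on Appendix~\ref{app:role}, which proves the complements.

\section{Selected Gaussian designs}\label{sec:setup}
We keep the normalization of \citet{MB2026} and allow a wider class of selection rules.

\begin{defn}[Pools and selections]\label{def:experiment}
Fix integers $d,K\geq1$, and let $x_{t,a}$, for $t\geq1$ and $1\leq a\leq K$, be independent $N(0,I_d/d)$ vectors. The \emph{pool} of round $t$ is $P_t=(x_{t,1},\ldots,x_{t,K})$. A \emph{selection} is any sequence $A=(A_t)$ of random indices in $\{1,\ldots,K\}$, defined on a probability space carrying the pools. It is \emph{causal} if, for some filtration $(\F_t)_{t\geq0}$, the pair $(P_t,A_t)$ is $\F_t$-measurable and $P_t$ is independent of $\F_{t-1}$ for every $t$. The selected vectors, design and Gram matrix are
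\[
x_t=x_{t,A_t},\qquad X_t=[x_1\ \cdots\ x_t],\qquad G_t=X_tX_t\topr,\qquad G_0=0.
\]
\end{defn}
A policy in the class $\Pi_{d,K}$ of \citet{MB2026} chooses $A_t$ from the history, a fresh random seed and the current pool. Whatever the feedback, it produces a causal selection, with the histories as filtration.

\begin{defn}[Distances and norms]\label{def:spectral}
A symmetric $d\times d$ matrix $B$ has eigenvalues $\lambda_1(B)\geq\cdots\geq\lambda_d(B)$ and empirical spectral distribution $\mu_B=d^{-1}\sum_i\delta_{\lambda_i(B)}$. We write $W_p$ for the Wasserstein distance of order $p$, $\KL$ for relative entropy, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The $N(0,1)$ law has density $\phi$ and distribution function $\Phi$. By convention, $\Phi^{-1}(0)=-\infty$, $\Phi^{-1}(1)=\infty$ and $\phi(\pm\infty)=0$.
\end{defn}

\begin{defn}[Marchenko--Pastur law]\label{def:MP}
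For $\gamma>0$ and $\gamma_\pm=(1\pm\sqrt\gamma)^2$, let
\[
\mu_\gamma=(1-\gamma)_+\delta_0+
\frac{\sqrt{(\gamma_+-x)(x-\gamma_-)}}{2\pi x}\,\ind_{[\gamma_-,\gamma_+]}(x)\,dx.
\]
\end{defn}
This probability measure has mean $\gamma$. We use the Marchenko--Pastur theorem in the following form \citep{MP1967,BS2010}: if $Z$ is a $d\times n_d$ matrix of independent $N(0,1/d)$ entries and $n_d/d\to\gamma\in(0,\infty)$, then $\mu_{ZZ\topr}\to\mu_\gamma$ weakly in probability.

\section{Main results}\label{sec:main}
The first theorem is a comparison in finite dimension, and the second is its proportional limit.

\begin{thm}[Gaussian coupling for every selection]\label{thm:coupling}
Under Definition~\ref{def:experiment}, fix $n\geq1$ and any selection. On the same probability space there are independent $N(0,I_d/d)$ vectors $z_1,\ldots,z_n$ such that $Z_t=[z_1\ \cdots\ z_t]$ is a function of $X_t$ and
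\begin{equation}\label{eq:cost}
\E\|X_t-Z_t\|_F^2\leq\frac{2t\log K}{d}\qquad(1\leq t\leq n).
\end{equation}
Moreover,
\begin{equation}\label{eq:nuclear}
\E\max_{0\leq t\leq n}\frac{\|G_t-Z_tZ_t\topr\|_*}{d}
\leq\eta(n,d,K):=\frac{2n}{d}\left\{\sqrt{\frac{2\log K}{d}}+\frac{\log K}{d}\right\},
\end{equation}
and, for every $L$-Lipschitz function $\psi$ on $[0,\infty)$,
\begin{equation}\label{eq:spectral}
\E W_1(\mu_{G_n},\mu_{Z_nZ_n\topr})\leq\eta(n,d,K),
\qquad
\frac1d\,\E\bigl|\tr\psi(G_n)-\tr\psi(Z_nZ_n\topr)\bigr|\leq L\,\eta(n,d,K).
\end{equation}
\end{thm}
The coupling is given by a formula. If $\xi_1,\xi_2,\ldots$ are the entries of $\sqrt d\,X_n$, read column by column, then the matching entries of $\sqrt d\,Z_n$ are $\Phi^{-1}(F_j(\xi_j))$, where $F_j$ is the conditional distribution function of $\xi_j$ given $\xi_1,\ldots,\xi_{j-1}$.

\begin{thm}[Uniform Marchenko--Pastur limit]\label{thm:bulk}
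Under Definitions~\ref{def:experiment}--\ref{def:MP}, let $K=K_d$ satisfy $\log K_d=o(d)$, and let $n_d/d\to\gamma\in(0,\infty)$. Then
\[
\sup_A\E W_1(\mu_{G_{n_d}},\mu_\gamma)\longrightarrow0,
\]
where the supremum runs over all selections. Hence, for each Lipschitz $\psi$, the normalized trace $d^{-1}\tr\psi(G_{n_d})$ converges in $L^1$ to $\int\psi\,d\mu_\gamma$, uniformly over selections.
\end{thm}

\section{The role of transportation}\label{sec:role}
The two theorems differ in how much Gaussian structure they require. For causal selections, the limit law follows from concentration of quadratic forms within a single pool.

\begin{prop}[Comparison with the first arm]\label{prop:replace}
Under Definition~\ref{def:experiment}, put $G_n^\circ=\sum_{t\leq n}x_{t,1}x_{t,1}\topr$ and
\[
\varepsilon=\sup_{0\preceq B\preceq I_d}\E\max_{a\leq K}
\bigl|x_{1,a}\topr Bx_{1,a}-x_{1,1}\topr Bx_{1,1}\bigr|.
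\]
For every causal selection and every $\lambda\geq1$,
\begin{equation}\label{eq:replace}
\E|\tr G_n-\tr G_n^\circ|\leq n\varepsilon,
\qquad
\E\bigl|\tr(G_n+\lambda I_d)^{-1}-\tr(G_n^\circ+\lambda I_d)^{-1}\bigr|\leq2n\varepsilon.
\end{equation}
If $\log(2K)\leq d/4$, then $\varepsilon\leq4\sqrt{\log(2K)/d}$.
\end{prop}
Appendix~\ref{app:second} deduces from this the causal case of Theorem~\ref{thm:bulk}, which is the whole of Theorem 5.2 of \citet{MB2026}. The coupling bound, on the other hand, already contains Gaussian transportation when there is only one round.

\begin{cor}[Talagrand's inequality from one round]\label{cor:talagrand}
Let $\mathsf N_k$ be the standard Gaussian law on $\R^k$. The case $n=1$ of \eqref{eq:cost}, for all $d$ and $K$ and all policies in $\Pi_{d,K}$, implies
\[
W_2(\nu,\mathsf N_k)^2\leq2\KL(\nu\|\mathsf N_k)
\]
for every probability measure $\nu$ on $\R^k$. The factor $2$ in \eqref{eq:cost} cannot be replaced by a smaller universal constant.
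\end{cor}
The passage to a high tensor power in the proof follows an idea of \citet{Gozlan2009}. The policy is rejection sampling from a common list of candidates, in the manner of \citet{HJMR2010}.

\section{Discussion}\label{sec:discussion}
The proof of Theorem~\ref{thm:coupling} uses one property of the model: every deterministic sequence of actions yields independent $N(0,I_d/d)$ columns. Both main theorems therefore remain true when the pools are independent of one another but the Gaussian candidates inside a pool are arbitrarily dependent. The bulk is stable because the logarithm of the number of action sequences, $n\log K$, is negligible against the number of entries, $nd$.

The resolvent and posterior limits of \citet{MB2026} use the coupling only through the two statements reproved here, so they rest on the present argument without change. Their Theorem 7.2 shows that the condition $\log K_d=o(d)$ cannot be relaxed to $\log K_d=O(d)$. Their results on outliers and on two-arm selection have separate proofs, which we do not revisit.

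\appendix
\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:coupling}}
\begin{proof}
List the entries of $\sqrt d\,X_n$, column by column, as $\xi_1,\ldots,\xi_{nd}$. They are square integrable, since $\|x_t\|^2\leq\sum_a\|x_{t,a}\|^2$.

\textbf{Counting action sequences.}
The vector $(\xi_1,\ldots,\xi_{td})$ always equals one of the $K^t$ vectors $\sqrt d\,(x_{1,a_1},\ldots,x_{t,a_t})$, each of which is standard Gaussian in $\R^{td}$. By the union bound, its law is at most $K^t$ times the standard Gaussian law. In particular, the $\xi_j$ have a joint density. Let $f_j$ be the conditional density of $\xi_j$ given $\xi_1,\ldots,\xi_{j-1}$; almost surely $0<f_j(\xi_j)<\infty$. A joint density is the product of the successive conditional densities, so
\begin{equation}\label{eq:count}
\sum_{j\leq td}\log\frac{f_j(\xi_j)}{\phi(\xi_j)}\leq t\log K
\qquad\text{almost surely, for }1\leq t\leq n.
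\end{equation}

\textbf{The coupling.}
Set
\[
F_j(u)=\int_{-\infty}^uf_j(v)\,dv,\qquad T_j=\Phi^{-1}\circ F_j,\qquad \zeta_j=T_j(\xi_j).
\]
Given $\xi_1,\ldots,\xi_{j-1}$, the variable $F_j(\xi_j)$ is uniform on $(0,1)$, so $\zeta_j$ is standard normal. Since $\zeta_1,\ldots,\zeta_{j-1}$ are functions of $\xi_1,\ldots,\xi_{j-1}$, the $\zeta_j$ are independent. Take them, in the same order, as the entries of $\sqrt d\,Z_n$. Then $Z_t$ is a function of $X_t$.

\textbf{The cost.}
Put $r_j=\phi(\zeta_j)/f_j(\xi_j)>0$. We first check that
\begin{equation}\label{eq:correlation}
\E r_j\leq\E\xi_j\zeta_j.
\end{equation}
Condition on $\xi_1,\ldots,\xi_{j-1}$ and drop the index. As $T$ is nondecreasing, $\{\zeta>T(u)\}\subseteq\{\xi>u\}$, and both events have probability $1-F(u)$. Hence
\[
\E\,\zeta\ind_{\{\xi>u\}}=\int_{T(u)}^\infty z\phi(z)\,dz=\phi(T(u)).
\]
Now $\xi=\int_\R(\ind_{\{\xi>u\}}-\ind_{\{0>u\}})\,du$, $\E\zeta=0$ and $\E|\xi\zeta|<\infty$. Fubini's theorem gives
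\[
\E\xi\zeta=\int_\R\phi(T(u))\,du
\geq\int_{\{f>0\}}\frac{\phi(T(u))}{f(u)}\,f(u)\,du=\E r,
\]
and averaging over the conditioning proves \eqref{eq:correlation}.

Next, $\log\{\phi(\zeta_j)/\phi(\xi_j)\}=(\xi_j^2-\zeta_j^2)/2$ and $\log r_j\leq r_j-1$, so
\begin{align*}
\tfrac12(\xi_j-\zeta_j)^2
&=\log\frac{f_j(\xi_j)}{\phi(\xi_j)}+\log r_j+\zeta_j^2-\xi_j\zeta_j\\
&\leq\log\frac{f_j(\xi_j)}{\phi(\xi_j)}+(r_j-\xi_j\zeta_j)+(\zeta_j^2-1).
\end{align*}
Sum over $j\leq td$. The logarithms add up to at most $t\log K$ by \eqref{eq:count}. The remaining terms are integrable and have nonpositive mean, by \eqref{eq:correlation} and $\E\zeta_j^2=1$. Thus $\frac d2\E\|X_t-Z_t\|_F^2\leq t\log K$, which is \eqref{eq:cost}.

\textbf{Gram matrices.}
With $e_s=x_s-z_s$, we have $x_sx_s\topr-z_sz_s\topr=z_se_s\topr+e_sz_s\topr+e_se_s\topr$. Since $\|vw\topr\|_*=\|v\|\|w\|$,
\[
\max_{0\leq t\leq n}\|G_t-Z_tZ_t\topr\|_*\leq\sum_{s\leq n}\bigl(2\|z_s\|\|e_s\|+\|e_s\|^2\bigr).
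\]
Here $\sum_s\E\|z_s\|^2=n$ and $\sum_s\E\|e_s\|^2\leq\Delta:=2n\log K/d$. By Cauchy--Schwarz, the right side has mean at most $2\sqrt{n\Delta}+\Delta=d\,\eta(n,d,K)$. This is \eqref{eq:nuclear}.

Finally, for symmetric $B$ and $B'$, split $B-B'=D_+-D_-$ into its positive and negative parts. The matrix $C=B+D_-=B'+D_+$ dominates both $B$ and $B'$, so $\lambda_i(C)\geq\max\{\lambda_i(B),\lambda_i(B')\}$ by the min--max principle. Therefore
\[
\sum_i|\lambda_i(B)-\lambda_i(B')|\leq\tr(2C-B-B')=\tr D_++\tr D_-=\|B-B'\|_*.
\]
Take $B=G_n$ and $B'=Z_nZ_n\topr$, and match their eigenvalues in order. Both bounds in \eqref{eq:spectral} then follow from \eqref{eq:nuclear}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bulk}}
\begin{proof}
For a random positive semidefinite $d\times d$ matrix $B$, let $S_B(u)=\mu_B((u,\infty))$, and let $S(u)=\mu_\gamma((u,\infty))$. The formula for $W_1$ on the line and the identity $|v|=v+2(-v)_+$ give
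\begin{equation}\label{eq:scheffe}
W_1(\mu_B,\mu_\gamma)=\int_0^\infty|S_B-S|\,du
=\frac{\tr B}{d}-\gamma+2\int_0^\infty(S-S_B)_+\,du.
\end{equation}
If $\mu_B\to\mu_\gamma$ weakly in probability, the last integrand tends to zero in probability for each $u>0$. It is bounded by the integrable function $S$, so the mean of its integral tends to zero. If also $\E\tr B/d\to\gamma$, it follows that $\E W_1(\mu_B,\mu_\gamma)\to0$.

Both conditions hold for $B=Z_{n_d}Z_{n_d}\topr$, by the Marchenko--Pastur theorem and $\E\tr B=n_d$. The law of this matrix does not depend on the selection, so \eqref{eq:spectral} yields
\[
\sup_A\E W_1(\mu_{G_{n_d}},\mu_\gamma)\leq\eta(n_d,d,K_d)+\E W_1(\mu_B,\mu_\gamma)\longrightarrow0.
\]
The statement on traces follows from $|\int\psi\,d\nu-\int\psi\,d\mu_\gamma|\leq L\,W_1(\nu,\mu_\gamma)$ for $L$-Lipschitz $\psi$.
\end{proof}

\section{Proofs of the complementary results}\label{app:role}

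\subsection{Proof of Proposition~\ref{prop:replace}}
\begin{proof}
\textbf{Replacement.}
Write $y_t=x_{t,1}$. Taking $B=I_d$ in the definition of $\varepsilon$ and summing over rounds gives the first bound in \eqref{eq:replace}. For the second, let
\[
H_t=\sum_{s<t}x_sx_s\topr+\sum_{t<s\leq n}y_sy_s\topr,
\qquad R_t=(H_t+\lambda I_d)^{-1}.
\]
By causality, $\F_{t-1},P_t,\ldots,P_n$ are mutually independent, so $R_t$ is independent of $P_t$. Also $0\preceq R_t^2\preceq R_t\preceq I_d$. The Sherman--Morrison formula gives, for every $v\in\R^d$,
\[
\tr(H_t+vv\topr+\lambda I_d)^{-1}=\tr R_t-\frac{v\topr R_t^2v}{1+v\topr R_tv}.
\]
On the convex set $\{0\leq q\leq p\}$, both partial derivatives of $q/(1+p)$ have modulus at most one. Changing $v$ from $y_t$ to $x_t$ therefore changes this trace by at most
\[
|x_t\topr R_tx_t-y_t\topr R_ty_t|+|x_t\topr R_t^2x_t-y_t\topr R_t^2y_t|.
\]
Bound each term by its maximum over the pool and condition on $R_t$: the sum has mean at most $2\varepsilon$. These changes, for $t=1,\ldots,n$, lead from $G_n^\circ$ to $G_n$, which proves the second bound.

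\textbf{Quadratic forms.}
Let $B$ have eigenvalues $b_i\in[0,1]$, and put $Q_a=d\,(x_{1,a}\topr Bx_{1,a}-x_{1,1}\topr Bx_{1,1})$. Then $Q_1=0$, and for $a\geq2$ and $|u|\leq1/4$,
\[
\E e^{uQ_a}=\prod_{i\leq d}(1-4u^2b_i^2)^{-1/2}\leq e^{4u^2d}.
\]
For $0<u\leq1/4$, Jensen's inequality gives
\[
\exp\Bigl(u\,\E\max_a|Q_a|\Bigr)\leq\sum_a\E\bigl(e^{uQ_a}+e^{-uQ_a}\bigr)\leq2Ke^{4u^2d}.
\]
Hence $\varepsilon\leq\log(2K)/(ud)+4u$. Choose $u=\frac12\sqrt{\log(2K)/d}$.
\end{proof}

\subsection{Second proof of Theorem~\ref{thm:bulk} for causal selections}\label{app:second}
\begin{proof}
It suffices to treat an arbitrary sequence of causal selections, one for each $d$. Proposition~\ref{prop:replace} gives $\varepsilon\to0$. By \eqref{eq:replace} and the Marchenko--Pastur theorem for $G_{n_d}^\circ$, we have $\E\tr G_{n_d}/d\to\gamma$ and
\[
\int\frac{d\mu_{G_{n_d}}(x)}{x+\lambda}\longrightarrow\int\frac{d\mu_\gamma(x)}{x+\lambda}
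\quad\text{in probability, for each rational }\lambda\geq1.
\]
For deterministic probability measures on $[0,\infty)$, these convergences imply weak convergence to $\mu_\gamma$. Indeed, by analytic continuation every vague limit point has the Stieltjes transform of $\mu_\gamma$, and so equals $\mu_\gamma$. Only countably many $\lambda$ are involved, so the implication also holds in probability, by passing to almost surely convergent subsequences. Identity \eqref{eq:scheffe} and the observation following it give $\E W_1(\mu_{G_{n_d}},\mu_\gamma)\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:talagrand}}
\begin{proof}
Assume $\kappa=\KL(\nu\|\mathsf N_k)<\infty$ and fix $\delta>0$. For $m\geq1$, put $d=km$, $M=e^{m(\kappa+\delta)}$ and $K=\lceil mM\rceil$. Let $\rho$ be the density of $\nu^{\otimes m}$ with respect to $\mathsf N_d$. By the law of large numbers, $q_m=\nu^{\otimes m}\{\rho\leq M\}\to1$.

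Using the random seed, mark each rescaled candidate $y=\sqrt d\,x_{1,a}$ independently with probability $\rho(y)\ind_{\{\rho(y)\leq M\}}/M$. Select the first marked candidate, or the first arm if none is marked. The latter event has probability $(1-q_m/M)^K\leq e^{-mq_m}\to0$. Given its complement, $\sqrt d\,x_1$ has law $\nu^{\otimes m}$ conditioned on $\{\rho\leq M\}$. The law of $\sqrt d\,x_1$ is therefore within $o(1)$ of $\nu^{\otimes m}$ in total variation.

Choose one of the $m$ blocks of $k$ coordinates uniformly and independently, and let $\nu_m$ be the law of that block of $\sqrt d\,x_1$. Then $\nu_m\to\nu$ in total variation. The same block of $\sqrt d\,z_1$ has law $\mathsf N_k$, so \eqref{eq:cost} gives
\[
W_2(\nu_m,\mathsf N_k)^2\leq\frac{2\log K}{m}\longrightarrow2(\kappa+\delta).
\]
Since $W_2$ is lower semicontinuous under weak convergence, letting $\delta\downarrow0$ proves the inequality. A smaller factor in \eqref{eq:cost} would give the same smaller factor here. That is impossible, because a translate of $\mathsf N_k$ by $v$ has $W_2^2=\|v\|^2=2\KL$.
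\end{proof}

\end{document}
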